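\documentclass[a4paper]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{\sffamily Theorem}
\newtheorem{lemma}{\sffamily Lemma}
\theoremstyle{definition}
\newtheorem{definition}{\sffamily Definition}
\newtheorem{remark}{\sffamily Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}

\title{An Elementary Proof of Sample Differentiability for Mat\'ern Tensor Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent\textbf{\textsf{Abstract.}}
A prior for the strong solution of a partial differential equation should have
samples on which the differential operator is defined.
Wang, Cockayne, Chkrebtii, Sullivan and Oates supplied such a prior by proving
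that a Gaussian process with tensor product Mat\'ern covariance, of smoothness
$\beta_i+\frac12$ in the $i$th variable, has a modification with continuous mixed
derivatives of every order $\alpha\le\beta$.
Their proof, like its later generalisation, combines mean-square calculus with
separate criteria for sample continuity and sample differentiability.
This paper gives a short proof that uses none of these.
One application of H\"older's inequality bounds all the derivatives, uniformly, by
the integral of a fourth power, and Bessel's inequality then makes an orthonormal
expansion of the process converge.
The argument and its exponents are the same in every dimension and for every order
of smoothness.

\smallskip
\noindent\textbf{\textsf{Keywords.}}
factorisation method $\bullet$ gamma kernel $\bullet$ Gaussian process $\bullet$
Mat\'ern covariance $\bullet$ sample path regularity
\end{abstract}

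\section{Introduction}\label{sec:intro}

Bayesian numerical methods for a partial differential equation (PDE) place a prior
on the unknown solution and condition on values of its derivatives.
A PDE typically involves more derivatives in some variables than in others, so one
needs a prior whose samples have a prescribed smoothness in each variable.
\citet[Theorem~2]{Wang2021} showed that a Gaussian process with tensor product
Mat\'ern covariance meets this need.
That result, the main theorem of their paper, is our subject.

Sample differentiability is usually deduced from sample continuity.
\citet{Potthoff2010} gave a criterion under which sample continuous mean-square
derivatives are derivatives of the sample paths, and \citet{Wang2021} combined it
with Kolmogorov's continuity theorem and a theorem of \citet{Lasinger1993} on
integrated stationary processes.
\citet{DaCosta2023} applied Potthoff's criterion inductively to characterise
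H\"older regularity for general covariance functions, including tensor products.
\citet{Andreev2014} obtained differentiability from a continuity criterion
followed by a fractional Sobolev embedding.
In each case a substantial part of the work is done by a general regularity theorem.

This paper proves the theorem of \citet{Wang2021} directly from the formula for the
covariance.
We write the Mat\'ern covariance as the autocorrelation of a gamma density and
split that density into two convolution factors, as in the \emph{factorisation
method} of \citet{DaPrato1987}.
One factor absorbs all the derivatives and the other is square integrable.
No result about the sample paths of any process is assumed, and the only Gaussian
moment required beyond the second is the fourth.
The contribution is the proof: the theorem is known, and the origins of the
individual devices are recorded in Section~\ref{subsec:earlier}.

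Section~\ref{sec:methods} fixes notation, describes the approach and compares it
with earlier proofs.
Section~\ref{sec:paths} states two lemmas and the theorem, and
Section~\ref{sec:conc} concludes.
The three proofs are given in full in Appendix~\ref{app}.

\section{Methods}\label{sec:methods}

After the notation in Section~\ref{subsec:setup}, we introduce in
Section~\ref{subsec:approach} the one family of operators on which the proof rests.

\subsection{Set-Up and Notation}\label{subsec:setup}

For $z\in\R^d$ let $|z|\coloneqq|z_1|+\dots+|z_d|$, and let $e_1,\dots,e_d$ be the
standard basis.
Inequalities between vectors are read componentwise, and a scalar in the place of
a vector stands for the constant vector, so that
$\beta+1=(\beta_1+1,\dots,\beta_d+1)$.
The inner product and norm of the real space $L^2(\R^d)$ are
$\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$.
For $I\subseteq\R^d$ open and $\beta\in\N_0^d$, the space $C^\beta(I)$ consists of
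the functions whose partial derivatives $\partial^\alpha$, $\alpha\le\beta$, taken
in any order, exist and are continuous on $I$.

Random fields are defined on a fixed probability space
$(\Omega,\mathcal F,\mathbb P)$.
We write $X\sim\mathcal{GP}(\mu,\Sigma)$ for a Gaussian process with mean $\mu$ and
covariance $\Sigma$.
A \emph{modification} of $X$ is a random field $\tilde X$ such that
$\tilde X(z)=X(z)$ almost surely, for each fixed $z$.

\subsubsection{Why Not Second Moments?}

No argument that uses only the covariance can succeed.
If $N$ is a Poisson process of rate $\frac12$ and $\epsilon$ is an independent
uniform sign, then $\epsilon(-1)^{N(t)}$ has the Mat\'ern covariance $e^{-|t-t'|}$
on $(0,1)$.
A continuous modification would almost surely equal $\pm1$ at all rational points
and so be constant, which this covariance rules out.
We will see that fourth moments suffice, whatever the dimension.

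\subsection{Proposed Approach}\label{subsec:approach}

Define the gamma densities and their tensor products by
\[
g_c(t)\coloneqq\frac{t^{c-1}e^{-t}}{\Gamma(c)}\,1_{t>0}\quad(c>0),
\qquad
G_a(z)\coloneqq\prod_{i=1}^d g_{a_i}(z_i)\quad(a\in(0,\infty)^d).
\]
Euler's beta integral, applied in each coordinate, gives the familiar rule
\begin{equation}\label{eq:semigroup}
G_a*G_b=G_{a+b}.
\end{equation}
If every $a_i>\frac12$ then $G_a\in L^2(\R^d)$, and for $f\in L^2(\R^d)$ we set
\begin{equation}\label{eq:T}
T_af(z)\coloneqq(G_a*f)(z)=\langle G_a(z-\cdot),f\rangle,\qquad z\in\R^d .
\end{equation}
The function $T_af$ is bounded, by the Cauchy--Schwarz inequality, and continuous,
by continuity of translation in $L^2(\R^d)$.

The plan is as follows.
After rescaling, the Mat\'ern process is a series $\sum_n\xi_nT_{\beta+1}f_n$ with
$f_n$ orthonormal and $\xi_n$ standard Gaussian.
We factorise
\[
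G_{\beta+1}=G_{\beta+1/3}*G_{2/3}.
\]
Derivatives of order $\alpha\le\beta$ of the first factor are no more singular than
$t^{-2/3}$ in each variable, so they lie in $L^{4/3}$ and can be paired with a
function in $L^4$.
The second factor has the singularity $t^{-1/3}$, so it lies in $L^2$ and produces
Gaussian variables of finite variance, hence of finite fourth moment.
Both conditions are checked one coordinate at a time, which is why the dimension
plays no role.

\subsection{Relation to Earlier Work}\label{subsec:earlier}

The link between gamma kernels and the Mat\'ern covariance is classical; see
\citet{BarndorffNielsen2016} and \citet{Lilly2017}.
Splitting a kernel by the beta integral and then applying H\"older's inequality is
due to \citet{DaPrato1987}.
The closest use of that idea known to us is by \citet{Kirchner2022}, who obtained
continuity in time for stochastic convolutions with operator-valued gamma kernels.
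Expansion of a Gaussian process in an arbitrary orthonormal basis is also classical
\citep{Ito1968}, as is the use of Gaussian moments and Tonelli's theorem to control
$L^q$ norms of sample paths \citep[e.g.][]{Brzezniak1996,Henderson2022}.
\citet{Karvonen2026} give a general account of path regularity through Gaussian
series.
Here we factorise in all coordinates at once, for all mixed derivatives at once,
and apply the resulting inequality only to finite sums.
This last choice removes the stochastic integrals, jointly measurable versions and
stochastic Fubini theorem that normally accompany the factorisation method.

The proof in \citet{Wang2021} first integrates the process until it is equally
smooth in all variables.
This requires the theorem of \citet{Lasinger1993} and the identification of the
Mat\'ern reproducing kernel Hilbert space with a Sobolev space.
The inductive argument of \citet{DaCosta2023} needs no such step, and its
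specialisation to the present setting is the simplest earlier proof that we know.
It has four stages:
(i) differentiate the covariance $2\beta_i$ times in the $i$th variable and estimate
the increments of the result at the origin;
(ii) construct the mean-square derivatives;
(iii) apply a multiparameter continuity theorem of Kolmogorov type to them;
(iv) apply Potthoff's criterion inductively, reconciling the successive
modifications.
Stages (iii) and (iv) invoke theorems whose own proofs need, respectively, chaining
or a comparable argument, and an integral calculus in quadratic mean.

None of these four stages occurs below.
The covariance is never differentiated, no modulus of continuity is estimated, only
deterministic functions are differentiated, and one modification is constructed.
The criteria just cited do yield more than we prove, notably H\"older exponents
and, in \citet{DaCosta2023}, converse statements.

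\section{Sample Path Properties}\label{sec:paths}

This section records two deterministic facts and then states the theorem.

\subsection{Mathematical Properties of the Kernels}

\begin{definition}[Mat\'ern Covariance]
For $p\in\N_0$ and $\sigma,\rho>0$, the Mat\'ern covariance of smoothness
$p+\frac12$ at lag $h\in\R$ is
\begin{equation}\label{eq:matern}
K_{p+1/2}(h;\sigma,\rho)\coloneqq\sigma^2e^{-|h|/\rho}\,\frac{p!}{(2p)!}
\sum_{k=0}^p\frac{(2p-k)!}{(p-k)!\,k!}\left(\frac{2|h|}{\rho}\right)^k .
\end{equation}
\end{definition}

The first lemma is an instance of the binomial theorem; see
Appendix~\ref{app:cov}.

\begin{lemma}[Gamma Kernel Representation]\label{lem:cov}
For each $\beta\in\N_0^d$ there is $c_\beta>0$ such that, for all $z,z'\in\R^d$,
\[
\langle G_{\beta+1}(z-\cdot),G_{\beta+1}(z'-\cdot)\rangle
=c_\beta\prod_{i=1}^dK_{\beta_i+1/2}(z_i-z_i';1,1).
\]
\end{lemma}

Let $B$ be the space of all $F\in C^\beta(\R^d)$ for which
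\[
\|F\|_B\coloneqq\max_{\alpha\le\beta}\,\sup_{z\in\R^d}
e^{-|z|/4}\,|\partial^\alpha F(z)|<\infty .
\]
It is complete, since a Cauchy sequence converges locally uniformly together with
its derivatives of order $\alpha\le\beta$.
The second lemma, proved in Appendix~\ref{app:bound}, carries out the factorisation.

\begin{lemma}[Uniform Bound on Mixed Derivatives]\label{lem:bound}
For each $\beta\in\N_0^d$ there is $C<\infty$ such that every $f\in L^2(\R^d)$
satisfies $T_{\beta+1}f\in B$ and
\[
\|T_{\beta+1}f\|_B^4\le C\int_{\R^d}\big(T_{2/3}f(s)\big)^4e^{-|s|}\dd s .
\]
\end{lemma}

\subsection{Mat\'ern Tensor Product}

Taking expectations in Lemma~\ref{lem:bound} leads to the main result; see
Appendix~\ref{app:main}.

\begin{theorem}[Sample Differentiability]\label{thm:main}
Let $I\subseteq\R^d$ be non-empty and open, $\beta\in\N_0^d$, $\mu\in C^\beta(I)$ and
\[
\Sigma(z,z')=\prod_{i=1}^dK_{\beta_i+1/2}(z_i-z_i';\sigma_i,\rho_i),
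\qquad \sigma_i,\rho_i>0 .
\]
Then every $X\sim\mathcal{GP}(\mu,\Sigma)$ on $I$ has a modification all of whose
sample paths belong to $C^\beta(I)$.
\end{theorem}

\noindent
Theorem~2 of \citet{Wang2021} is the case in which $I$ is a bounded hyper-rectangle
and $\mu$ is bounded.

\begin{remark}[Regularity up to the Boundary]
The proof shows that $X-\mu$ has a modification whose paths are restrictions of
functions in $C^\beta(\R^d)$, and this does not use the openness of $I$.
It therefore applies equally to closed space--time domains such as
$[0,T]\times[0,L]$, on whose boundary the data of a PDE are prescribed.
\end{remark}

\section{Conclusion}\label{sec:conc}

Sample differentiability of the Mat\'ern tensor product follows from the binomial
theorem, the beta integral, the inequalities of H\"older and Bessel, and the fourth
moment of a Gaussian variable.
Continuity and differentiability are obtained together, and unequal smoothness
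across the variables needs no separate treatment.
The economy comes from the convolution structure of this particular covariance.
For covariances without such structure, the general criteria discussed in
Section~\ref{sec:intro} remain the appropriate tools.

\appendix
\section{Appendix}\label{app}

The proofs below use \eqref{eq:semigroup}--\eqref{eq:matern} and basic facts about
integration and Hilbert spaces.
They do not rely on any of the works cited.

\subsection{Proof of Lemma~\ref{lem:cov}}\label{app:cov}

\begin{proof}
Both sides are products over the coordinates and are symmetric in $z,z'$, so we may
take $d=1$, $\beta=p$ and $h\coloneqq z-z'\ge0$.
Substitute $t=z'-s$ in the inner product, expand $(t+h)^p$, and use
$\int_0^\infty t^me^{-2t}\dd t=m!/2^{m+1}$:
\begin{align*}
\int_\R g_{p+1}(t+h)g_{p+1}(t)\dd t
&=\frac{e^{-h}}{(p!)^2}\int_0^\infty(t+h)^pt^pe^{-2t}\dd t\\
&=\frac{e^{-h}}{(p!)^2}\sum_{k=0}^p\binom pk h^k\frac{(2p-k)!}{2^{2p-k+1}}
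=\frac{(2p)!}{2^{2p+1}(p!)^2}\,K_{p+1/2}(h;1,1).\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Lemma~\ref{lem:bound}}\label{app:bound}

\begin{proof}
For an integer $k\ge2$, the function $g_k$ is absolutely continuous on $\R$, with
$g_k'=g_{k-1}-g_k$ away from $0$.
Hence, for an integer vector $a\ge1$ with $a_i\ge2$, Fubini's theorem gives
\[
T_af(z+he_i)-T_af(z)=\int_0^h(T_{a-e_i}f-T_af)(z+re_i)\dd r ;
\]
it applies because $T_{a-e_i}|f|$ and $T_a|f|$ are bounded.
The integrand is continuous, so $\partial_iT_af=T_{a-e_i}f-T_af$.
Starting from $a=\beta+1$, this rule can be used $\beta_i$ times in the $i$th
variable, for each $i$ and in any order.
Thus $T_{\beta+1}f\in C^\beta(\R^d)$, and each $\partial^\alpha T_{\beta+1}f$ with
$\alpha\le\beta$ is a linear combination, with coefficients independent of $f$, of
the functions $T_af$ with integer $1\le a\le\beta+1$.
It suffices to bound each of these.

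Fix such an $a$, and put $b\coloneqq a-\frac23\ge\frac13$ and
$u\coloneqq T_{2/3}f$.
Since $G_b$ is integrable and $T_{2/3}|f|$ is bounded, \eqref{eq:semigroup} and
Fubini's theorem give $T_af(z)=(G_b*u)(z)$ for every $z$.
By $-|z|\le|z-s|-|s|$ and H\"older's inequality,
\begin{align*}
e^{-|z|/4}|T_af(z)|
&\le\int_{\R^d}G_b(z-s)e^{|z-s|/4}\cdot|u(s)|e^{-|s|/4}\dd s\\
&\le\left(\int_{\R^d}G_b(t)^{4/3}e^{|t|/3}\dd t\right)^{3/4}
\left(\int_{\R^d}u(s)^4e^{-|s|}\dd s\right)^{1/4}.
\end{align*}
The first integral in the last line equals
\[
\prod_{i=1}^d\Gamma(b_i)^{-4/3}\int_0^\infty t^{4(b_i-1)/3}e^{-t}\dd t ,
\]
which is finite because $4(b_i-1)/3\ge-8/9>-1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Put $\phi_z\coloneqq G_{\beta+1}(z-\cdot)$.
Subtracting $\mu$, rescaling the $i$th coordinate by $\rho_i$ and multiplying $X$ by
a positive constant do not affect the claim.
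By Lemma~\ref{lem:cov} we may therefore assume that $X$ is centred and that
$\E[X(z)X(z')]=\langle\phi_z,\phi_{z'}\rangle$ for $z,z'\in I$.

\emph{Expansion.}
Let $H$ be the closed linear span of $\{\phi_z:z\in I\}$ in $L^2(\R^d)$.
The map $\phi_z\mapsto X(z)$ preserves inner products, so it extends to a linear
isometry $W\colon H\to L^2(\Omega)$.
Every $Wf$ is centred Gaussian, being an $L^2(\Omega)$ limit of such variables.
Let $f_1,f_2,\dots$ be an orthonormal basis of the separable space $H$ (padded with
zeros if it is finite), fix representatives $\xi_n$ of $Wf_n$, and define
\[
X_N\coloneqq\sum_{n\le N}\xi_n\,T_{\beta+1}f_n .
\]
By Lemma~\ref{lem:bound}, every path of $X_N$ lies in $B$.
By \eqref{eq:T}, for each $z\in I$,
\begin{equation}\label{eq:pointwise}
X_N(z)=W\Big(\sum_{n\le N}\langle\phi_z,f_n\rangle f_n\Big)
\longrightarrow W\phi_z=X(z)\quad\text{in }L^2(\Omega).
\end{equation}

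\emph{Convergence in $B$.}
Bessel's inequality, applied to $G_{2/3}(s-\cdot)$, shows that
\[
r_M(s)\coloneqq\sum_{n>M}\big(T_{2/3}f_n(s)\big)^2
\]
is at most $\|G_{2/3}\|_2^2$ and tends to $0$ as $M\to\infty$, for every $s\in\R^d$.
For $N>M$, the variable $\sum_{M<n\le N}\xi_nT_{2/3}f_n(s)$ is centred Gaussian with
variance at most $r_M(s)$, so its fourth moment is at most $3r_M(s)^2$.
Apply Lemma~\ref{lem:bound} to $f=\sum_{M<n\le N}\xi_n(\omega)f_n$ for each $\omega$,
and take expectations (the norm is measurable, as its supremum may be restricted to
rational $z$).
Tonelli's theorem and dominated convergence give
\[
\sup_{N>M}\E\|X_N-X_M\|_B^4\le3C\int_{\R^d}r_M(s)^2e^{-|s|}\dd s
\longrightarrow0\qquad(M\to\infty).
\]
We may thus choose $N_1<N_2<\cdots$ with
$\E\sum_k\|X_{N_{k+1}}-X_{N_k}\|_B<\infty$.
On the event of probability one where this sum is finite, $X_{N_k}$ converges in
$B$.
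Let $\tilde X$ be the limit on that event and $0$ elsewhere.
Then $\tilde X$ is a random field whose paths all lie in $C^\beta(\R^d)$, and by
\eqref{eq:pointwise} we have $\tilde X(z)=X(z)$ almost surely for each $z\in I$.
\end{proof}

\end{document}
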